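\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ex}{\operatorname{ex}}

\begin{document}

\title{Wireless Federated Learning with Imperfect CSI at Fixed Power:
The Optimal Convergence Rate in Massive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) over a fading uplink can use digital transmission,
which divides the bandwidth among the devices, or analog transmission, which
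relies on channel state information (CSI). For smooth strongly convex losses,
Yao \emph{et al.} bounded the optimality gap of each scheme by a geometric
term plus a floor. Their analog floor grows as $\rho^{-2}$ when the CSI
correlation $\rho$ decreases. We show that both the floor and this growth can
be avoided if each device learns its own channel \emph{after} transmitting.
We then determine the optimal convergence rate of a network of $K$ devices.
For every fixed condition number, average transmit power and $\rho\in[0,1)$,
a relative gap $\epsilon\le K^{-3}$ takes
$\Theta\big(\ln\frac1\epsilon\cdot\ln K\,/\,(\ln\frac{e}{1-\rho^2}\cdot\ln\ln K)\big)$
rounds. This holds as $K\to\infty$, provided the model size $d$ is at least
$\ln^2K$ and $d\ln(1/\epsilon)$ is at most a small power of $K$. The scheme
uses no CSI at the receiver. The converse covers all protocols, including
nonlinear codes with complete feedback.
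\end{abstract}

\begin{IEEEkeywords}
Federated learning, over-the-air computation, imperfect CSI, convergence
rate, converse.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} wireless federated learning (FL), $K$ devices train a
$d$-dimensional model through a parameter server (PS). They share one uplink,
so the training time depends on how quickly their gradients can be summed
over a noisy fading channel. Two families of methods are in common use.

Digital methods give each device its own link. Quantizers with a shrinking
range preserve linear convergence \cite{magnusson}, and compression can be
combined with acceleration \cite{he}. Separate links have an unavoidable cost,
however. Once the relative gap is below order $K^{-2}$, they must carry
$\Omega(Kd)$ bits in total \cite{alistarh}.

Analog methods, known as over-the-air computation (AirComp), let the channel
add the gradients after truncated channel inversion \cite{zhu}. Recent work
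treats unequal and time-varying path losses \cite{abrar,xiang}, transceiver
design under imperfect channel state information (CSI) \cite{ma}, and
noncoherent aggregation \cite{wen}. Lattice codes remove the receiver noise
from the sum \cite{nazer}. They have been applied to FL with blind devices and
a multi-antenna PS \cite{azimi}, but any remaining channel mismatch acts as
noise that accumulates over the devices. A converse for arbitrary codes is
known for stochastic optimization over a channel without fading \cite{jha}.

The closest work is that of Yao \emph{et al.} \cite{yao}, who compare the two
families under common delay and power budgets. Their Theorems 1 and 2 bound
the optimality gap by a geometric term plus a floor that persists at infinite
power. The analog floor is of order $\rho^{-2}$, where $\rho$ is the
correlation between a channel and its estimate. These results concern two
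particular schemes. They leave open what imperfect CSI costs the best scheme.

We answer this question for large networks at a fixed signal-to-noise ratio
(SNR). Our results are the following.
\begin{itemize}
\item We give a scheme that reaches an expected relative gap $\epsilon$ in a
number of rounds that is polylogarithmic in $1/\epsilon$, logarithmic in $K$,
and bounded uniformly over $\rho\in[0,1]$ (Theorem~\ref{th:upper}). The
bounds of \cite{yao} need order $1/\epsilon$ rounds, and the analog one
diverges as $\rho\to0$. The scheme requires each device to learn its past
channel, which the analog scheme of \cite{yao} does not.

\item We prove that, for every $\rho<1$, no protocol has a convergence
exponent larger than order $\ln\ln K/\ln K$ over horizons up to a small power
of $K$ (Theorem~\ref{th:lower}). To our knowledge, this is the first converse
for arbitrary protocols showing that imperfect CSI drives the exponent to zero
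at fixed SNR as the network grows.

\item Using device sampling, we attain this converse up to an absolute
constant for every condition number (Theorem~\ref{th:opt}). The optimal
training time depends on the CSI through $1/\ln\frac{e}{1-\rho^2}$, in place
of $\rho^{-2}$.
\end{itemize}

Several ingredients are borrowed. The value of outdated CSI is known for
broadcasting \cite{mat} and for two-user computation over an erasure channel
\cite{khisti}. Each of our devices solves a control problem with a random
actuation gain, as studied in \cite{ranade}, and its success at $\rho=0$ is an
instance of stabilization by noise \cite{khas}. We also use modulo modulation
\cite{kochman}, linear hashing of sums \cite{korner}, inexact acceleration
\cite{nesterov,schmidt}, and the corrected local losses of
\cite{dane,feddane}. The converse starts from a Fourier argument in the style
of \cite{halasz}, and uses barycentric spanners \cite{awerbuch} and the rank
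bound for entrywise polynomials \cite{alon}. Its main new step is
Lemma~\ref{lem:lattice}.

Section II sets up the model and the transmission scheme, and Section III
collects assumptions and lemmas. Section IV presents the convergence bound and
the converse. Section V matches them by device sampling, and Section VI
concludes.

\emph{Notation:} The norm $\|\cdot\|$ is Euclidean, and $\C^T$ is identified
with $\R^{2T}$. The map $[\cdot]$ reduces every entry of a real vector modulo
$1$ into $[-\frac12,\frac12)$. We write $\ex(x)=\exp(2\pi\mathrm{i}x)$ and
\[
C_\rho=\ln\frac{e}{1-\rho^2}.
\]

\section{System Model and Communication Framework}

\subsection{Learning Model}
Device $k$ holds a loss $F_k:\R^d\to\R$ and has a weight $\alpha_k>0$, with
$\sum_k\alpha_k=1$. The PS starts from $\w_0$ and seeks the minimizer $\w^*$
of $F=\sum_k\alpha_kF_k$. Its output after $m$ rounds is $\w_m$, and the
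optimality gap is $F(\w_m)-F(\w^*)$.

\subsection{Uplink Model and Admissible Protocols}
We use the block Rayleigh fading model of \cite{yao}. The bandwidth and the
delay target give each round $n\ge d$ complex channel uses, which is enough
for one uncoded gradient. In round $t$, the PS receives
\begin{equation}\label{eq:channel}
\mathbf y_t=\sum_{k=1}^Kh_{k,t}\mathbf x_{k,t}+\mathbf z_t,\qquad
h_{k,t}=\rho\hat h_{k,t}+\sqrt{1-\rho^2}\,v_{k,t}.
\end{equation}
All $\hat h_{k,t}$, $v_{k,t}$ and entries of $\mathbf z_t$ are independent
$\mathcal{CN}(0,1)$. The path loss and the noise power are absorbed into
$\mathbf x_{k,t}$. If $\Gamma_k$ is the mean received SNR of device $k$ at its
nominal power, the two power budgets are
\[
\|\mathbf x_{k,t}\|^2\le n\Gamma_k\quad\text{(maximum)},\qquad
\E\sum_{t=1}^m\|\mathbf x_{k,t}\|^2\le mn\Gamma_k\quad\text{(average)}.
\]
Let $0<\Gamma_{\min}\le\Gamma_k\le\Gamma$ for all $k$, with $\Gamma\ge1$. The
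downlink is error-free.

Device $k$ knows only the estimate $\hat h_{k,t}$ when it transmits. We assume
that it learns $h_{k,t}$ once the round is over. It could be told by a PS that
knows the channels, as the digital receiver of \cite{yao} implicitly does.
Under reciprocity, it could instead measure a downlink signal sent at the end
of the same fading block.

In a general \emph{protocol}, $\mathbf x_{k,t}$ is any measurable function of
$F_k$, of $\hat h_{k,t}$, of common randomness, and of all estimates, channels
and received signals of earlier rounds. The output $\w_m$ is any measurable
function of the common randomness and of all estimates, channels and received
signals. This class contains both schemes of \cite{yao}, with any inclusion
probabilities, and it allows unlimited local computation.

\subsection{Proposed Transmission Method}

\subsubsection{Residual Transmission}
A \emph{precoder} is a bounded measurable function $\beta:\C\to\C$. Put
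\[
b=\sup|\beta|,\qquad \xi_{k,t}=\Re\{\beta(\hat h_{k,t})h_{k,t}\},\qquad
\lambda=\E|1-\xi_{k,t}|^{1/2}.
\]
We only use precoders with $0<\lambda<1$. A \emph{call} lasts $M$ rounds and
takes one input $\mathbf u_k\in\R^d$ from each device. Starting from
$\mathbf e_{k,0}=[\mathbf u_k]$, device $k$ transmits on $d$ channel uses and
updates its residual:
\begin{equation}\label{eq:residual}
\mathbf x_{k,t}=\zeta_t\beta(\hat h_{k,t})\mathbf e_{k,t-1},\qquad
\mathbf e_{k,t}=\big[(1-\xi_{k,t})\mathbf e_{k,t-1}\big],\qquad t=1,\dots,M.
\end{equation}
On these channel uses the PS forms $\mathbf o=\sum_t\Re\{\mathbf y_t\}/\zeta_t$.
With $\zeta^2=4n\Gamma_{\min}/(db^2)$, the gains $\zeta_t$ and a noise level
$\sigma_0$ are defined by
\begin{equation}\label{eq:gains}
\begin{aligned}
\zeta_t^2&=\zeta^2,&\sigma_0^2&=\frac{M}{2\zeta^2}&&\text{(maximum budget)},\\
\zeta_t^2&=\zeta^2M(1-\sqrt\lambda)\lambda^{-\frac{t-1}2},\quad&
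\sigma_0^2&=\frac1{2\zeta^2M(1-\sqrt\lambda)^2}\quad&&\text{(average budget)}.
\end{aligned}
\end{equation}
Longer vectors are sent by consecutive calls.

\subsubsection{Gradient Aggregation}
Fix integers $\chi,J\ge1$ and a number $\sigma$ with
$\sigma_0\le\sigma\le1/200$. Define
\begin{equation}\label{eq:params}
D=\chi d,\quad \vartheta=4(25\sigma)^J,\quad \tau=(J+1)\chi M,\quad
\varsigma=3e^{-D/2}+\frac{(J+1)\chi K\lambda^M}{\sigma}.
\end{equation}
Suppose the devices hold vectors $\mathbf g_k\in\R^d$, and the PS has
announced a bound $G>0$ on $\|\sum_k\mathbf g_k\|$. Pad the vectors with zeros
to length $D$, and let $\Delta=\vartheta G/(3\sigma\sqrt D)$. An
\emph{aggregation} takes $\tau$ rounds and has three steps.
\begin{itemize}
\item[1)] \emph{Fractional part:} The devices send $\mathbf g_k/\Delta$, and
the PS obtains $\mathbf o$. Device $k$ records the total integer vector
$\mathbf n_k$ that its modulo reductions have removed.
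\item[2)] \emph{Integer part:} A fresh common matrix
$\mathbf H\in[0,1)^{JD\times D}$ is drawn with independent uniform entries.
The devices send $\mathbf H\mathbf n_k$, and the PS obtains $\mathbf o'$.
\item[3)] \emph{Decoding:} The candidates are the $\mathbf n\in\Z^D$ with
$\|\mathbf o+\mathbf n\|\le6\sigma\sqrt D/\vartheta$. The PS picks a candidate
$\hat{\mathbf n}$ minimizing $\|[\mathbf o'-\mathbf H\mathbf n]\|$, or zero if
there is none. Its estimate $\hat{\mathbf g}$ consists of the first $d$
entries of $\Delta(\mathbf o+\hat{\mathbf n})$.
\end{itemize}

\subsubsection{Model Update}
With $L$, $\mu$ and $R$ as in Section III, let $\kappa=L/\mu$,
$\theta=\kappa^{-1/2}$ and $q=\sqrt{1-\theta}+4\vartheta$. Start from
$\bar\w_0=\mathbf p_0=\w_0$. In iteration $i\ge0$, the PS broadcasts
$\mathbf v_i=(\bar\w_i+\theta\mathbf p_i)/(1+\theta)$. It aggregates the
vectors $\alpha_k\nabla F_k(\mathbf v_i)$ with $G=4LRq^i$, and sets
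\begin{equation}\label{eq:update}
\bar\w_{i+1}=\mathbf v_i-\frac{\hat{\mathbf g}}L,\qquad
\mathbf p_{i+1}=(1-\theta)\mathbf p_i+\theta\mathbf v_i-\frac\theta\mu\hat{\mathbf g}.
\end{equation}
The output $\w_m$ is $\bar\w_{\lfloor m/\tau\rfloor}$ if this point is within
$(1+\sqrt{2\kappa})R$ of $\w_0$, and is $\w_0$ otherwise.

\section{Preliminaries}

\subsection{Assumptions on the Losses}
The positive constants below are known to all parties.

\emph{Assumption 1:} Every $F_k$ is $\mu$-strongly convex and has an
$L$-Lipschitz gradient.

\emph{Assumption 2:} $\|\w_0-\w^*\|\le R$.

\emph{Assumption 3:} The minimizer of every $F_k$ is within $\delta$ of $\w^*$.

Our upper bounds do not use Assumption 3, and our lower bound holds under it.
We omit the uniform gradient bound of \cite{yao}, which cannot hold on all of
$\R^d$ together with strong convexity (see also \cite{abrar}).

\subsection{Preliminary Lemmas}
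The first lemma shows that a fractional moment of the residual contracts, even
when the estimate says nothing about the channel.

\begin{lemma}\label{lem:precoder}
For every $\rho\in[0,1]$, the constant precoder $\beta\equiv1/\sqrt6$ has
$\lambda\le1-1/192$. For every $\rho<1$, some precoder has
$\ln(1/\lambda)\ge C_\rho/800$.
\end{lemma}

At $\rho=0$ the factor $1-\xi_{k,t}$ has second moment at least $1$. The
modulo reduction caps the rare large residuals, so that their power decays
nevertheless.

\begin{lemma}\label{lem:call}
For arbitrary inputs, a call meets the chosen power budget and returns
\[
\mathbf o=\sum_k(\mathbf u_k-\mathbf n_k)-\sum_k\mathbf e_{k,M}+\boldsymbol\nu .
\]
Here $\mathbf n_k\in\Z^d$ is known to device $k$, and
$\E\|\mathbf e_{k,M}\|_\infty\le\lambda^M$. The entries of $\boldsymbol\nu$
are independent centered Gaussians of variance at most $\sigma_0^2$.
\end{lemma}

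\begin{lemma}\label{lem:agg}
If $\|\sum_k\mathbf g_k\|\le G$, an aggregation returns $\hat{\mathbf g}$ with
$\|\hat{\mathbf g}-\sum_k\mathbf g_k\|\le\vartheta G$, except with probability
at most $\varsigma$.
\end{lemma}

\begin{IEEEproof}
The three lemmas are proved in Appendix~\ref{app:lemmas}.
\end{IEEEproof}

Lemma~\ref{lem:agg} constrains only the sum of the gradients. This is why
data heterogeneity does not appear in our upper bounds.

\section{Convergence Analysis and Comparison}

\subsection{Convergence of the Proposed Method}

\begin{theorem}[Achievability]\label{th:upper}
Let Assumptions 1 and 2 hold. Under either power budget, choose the parameters
so that $\sigma_0\le\sigma\le1/200$ and $q<1$, and put
$i=\lfloor m/\tau\rfloor$. Then $F(\w_m)-F(\w^*)\le LR^2q^{2i}$ with
probability at least $1-i\varsigma$, and
\begin{equation}\label{eq:upper}
\E F(\w_m)-F(\w^*)\le LR^2\big(q^{2i}+6\kappa i\varsigma\big).
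\end{equation}
\end{theorem}

\begin{corollary}\label{cor:rounds}
Let $\rho\in[0,1]$ and $0<\epsilon\le1/2$. Under the average budget, an
expected gap of at most $\epsilon LR^2$ is reached in
\begin{equation}\label{eq:rounds}
O\!\left(\sqrt\kappa\,\ln(2\kappa)\,\ln\frac1\epsilon\,
\Big(1+\frac{\ln(\kappa/\epsilon)}d\Big)
\Big(\ln\frac{K\kappa}\epsilon+\frac1{\Gamma_{\min}}\Big)\right)
\end{equation}
rounds, with an absolute constant. The same holds under the maximum budget if
$n\Gamma_{\min}/d$ exceeds an absolute constant times $\ln(K\kappa/\epsilon)$.
\end{corollary}

\begin{IEEEproof}
Both statements are proved in Appendix~\ref{app:upper}.
\end{IEEEproof}

\begin{remark}\label{rem:compare}
For a learning rate $\eta$ and initial distance $R$, the bounds of
\cite[Theorems 1 and 2]{yao} equal $\frac L2(1-\eta\mu+2\eta^2L^2g)^mR^2$ plus
a floor of at least $\eta L^3\delta^2g/\mu$. Their weight $g$ is
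$g_{\rm D}\ge1$ in the digital case and $g_{\rm A}=\Omega((1-\rho^2)/\rho^2)$
in the analog case. Certifying a gap $\epsilon LR^2$ with $\epsilon\le1/4$
requires $m\eta\mu\ge1/2$ and a floor below $\epsilon LR^2$. Together these
force
\[
m\ge\frac{\kappa^2\delta^2g}{2R^2\epsilon}.
\]
The bound \eqref{eq:rounds} is polylogarithmic in $1/\epsilon$ and involves
neither $\rho$ nor $\delta$. Under the maximum budget, our attainable gap
decays exponentially in the power, whereas both floors of \cite{yao} tend to
positive limits.
\end{remark}

\subsection{A Converse for All Protocols}
The bound \eqref{eq:rounds} grows with $K$. The next theorem shows that such
growth is forced by any imperfection of the CSI.

\begin{theorem}[Converse]\label{th:lower}
For each $\rho\in[0,1)$ there is a $K_0$ with the following property. Let
$K\ge K_0$, $\alpha_k=1/K$ and $\max\{mn,\Gamma\}\le K^{1/250}$. For every
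$m$-round protocol that meets either power budget, there are losses satisfying
Assumptions 1--3 for which, with probability greater than $1/2$,
\begin{equation}\label{eq:lower}
F(\w_m)-F(\w^*)>\frac{\mu\min\{R,\delta\}^2}{K^2d}
\exp\!\left(-11-204\,\frac{mn}{d}\cdot\frac{C_\rho\ln(\Gamma\ln K)}{\ln K}\right).
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendices~\ref{app:lattice} and~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}
In \cite{yao}, additional participants can only help analog transmission.
Theorem~\ref{th:lower} shows that network size has a price at accuracies where
a single device matters. Informally, the PS can resolve one device only if the
errors of all the others are polynomially small in $K$. A channel use reduces
an error by a constant factor in a bounded number of directions. Hence only
about $mnC_\rho/\ln K$ directions become usable, and the power budget limits
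each of them to order $\ln(\Gamma\ln K)$ nats.
\end{remark}

\subsection{Scope of the Results}
The achievability results assume exact knowledge of past channels and do not
charge for acquiring it. The decoder searches exponentially many candidates.
The converse holds with or without such knowledge, but only when the number of
channel uses is much smaller than $K$. It says nothing about the regime
$d\gg K$. The constants and the exponent $1/250$ are not optimized, so the
results are scaling laws and do not predict performance at small $K$.

\section{Device Sampling and the Optimal Rate}

Under the average budget, one aggregation of order $\ln K$ rounds has relative
error of order $(\ln K)^{-1/2}$. When $\kappa>1$, the update \eqref{eq:update}
wastes this accuracy, because it contracts the gap only by a constant. We
recover the loss by letting a small sample of devices do the optimization.

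\subsection{Sampling Scheme}
Let $\alpha_k=1/K$, $N=\lceil\ln K\rceil$ and $\psi=(\ln K)^{-1/8}$. A
\emph{full aggregation} involves all devices and uses the second precoder of
Lemma~\ref{lem:precoder}, with $J=\chi=1$,
$M=\lceil4\ln K/\ln(1/\lambda)\rceil$ and $\sigma=\sigma_0$. The PS keeps a
pair $(\w,r)$, initially $(\w_0,R)$, and repeats the following epoch.
\begin{itemize}
\item[1)] \emph{Measure:} Estimate $\nabla F(\w)$ by a full aggregation with
$G=Lr$, and broadcast the result $\hat{\mathbf g}$.
\item[2)] \emph{Solve on a sample:} Draw $N$ devices uniformly without
replacement, and give them the losses
\[
\tilde F_k(\mathbf v)=F_k(\mathbf v)-\langle\nabla F_k(\w)-\hat{\mathbf g},\mathbf v\rangle .
\]
Apply Corollary~\ref{cor:rounds} to their average $\tilde F$, starting at
$\w$, with radius $2\kappa r$ and accuracy $1/\ln K$. Call the output $\w'$.
\item[3)] \emph{Verify:} If $\|\w'-\w\|\le2r$, estimate $\nabla F(\w')$ by a
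full aggregation with $G=3Lr$. If the estimate has norm at most $\mu\psi r/2$,
replace $(\w,r)$ by $(\w',\psi r)$. In every other case keep $(\w,r)$.
\end{itemize}
The final output is $\w$.

\subsection{The Optimal Number of Rounds}

\begin{theorem}[Optimal Rate]\label{th:opt}
Fix $\kappa\ge1$, $\rho\in[0,1)$, $\Gamma_{\min}$ and $\Gamma$. Let
$\alpha_k=1/K$, $n=d$, $\delta\ge R$, and
\[
d\ge\ln^2K,\qquad \epsilon\le K^{-3},\qquad d\ln(1/\epsilon)\le K^{1/300}.
\]
Let $m^*$ be the least number of rounds in which a protocol under the average
budget reaches a gap of at most $\epsilon LR^2$ with probability at least
$1-1/K$, for all losses satisfying Assumptions 1--3. There are absolute
constants $c_1,c_2>0$ such that, for all sufficiently large $K$,
\begin{equation}\label{eq:opt}
c_1\,\frac{\ln K}{C_\rho\ln\ln K}\,\ln\frac1\epsilon\;\le\;m^*\;\le\;
c_2\,\frac{\ln K}{C_\rho\ln\ln K}\,\ln\frac1\epsilon .
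\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:opt}.
\end{IEEEproof}

\begin{remark}
The condition number and the SNR affect only how large $K$ must be. Since
$C_0=1$, a useless current estimate costs only a constant factor compared with
any fixed $\rho<1$. Table~\ref{tab:compare} summarizes the comparison.
\end{remark}

\begin{table}[!t]
\renewcommand{\arraystretch}{1.5}
\centering
\caption{Rounds Needed for a Relative Gap $\epsilon$ at Fixed $\kappa$,
$\delta/R$ and Average Power}
\label{tab:compare}
\begin{tabular}{|l|c|c|}
\hline
Result & Rounds & Guarantee\\
\hline
Digital bound of \cite{yao} & $\Omega(g_{\rm D}/\epsilon)$ & Expectation\\
Analog bound of \cite{yao} & $\Omega\big((1-\rho^2)/(\rho^2\epsilon)\big)$ & Expectation\\
Corollary~\ref{cor:rounds}, for $d\ge\ln(1/\epsilon)$ & $O\big(\ln(1/\epsilon)\ln(K/\epsilon)\big)$ & Expectation\\
Best protocol, in the regime of Theorem~\ref{th:opt} & $\Theta\big(\ln(1/\epsilon)\ln K/(C_\rho\ln\ln K)\big)$ & Probability $1-1/K$\\
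\hline
\end{tabular}
\end{table}

\section{Conclusion}
When devices learn their past channels, imperfect CSI causes neither an error
floor nor a $\rho^{-2}$ penalty in wireless FL under an average power budget.
Its cost in a massive network is a slowdown of order
$\ln K/(C_\rho\ln\ln K)$, which no protocol avoids. The optimal rate under the
maximum budget, and the case of a model larger than the network, are not
settled here.

\appendices

\section{Proofs of Lemmas \ref{lem:precoder}--\ref{lem:agg}}\label{app:lemmas}

\emph{Lemma~\ref{lem:precoder}.}
The function $\frac12(|1-x|^{1/2}+|1+x|^{1/2})$ is at most $1-x^2/8$ for
$|x|\le1$, by its power series. For $|x|\ge1$ it is at most $\sqrt{|x|}$, by
concavity. In both cases it is at most $1-x^2/8+x^4/4$. The constant precoder
gives $\xi\sim\mathcal N(0,1/12)$, so
$\lambda\le1-\frac1{96}+\frac1{192}=1-\frac1{192}$.

Put $\varepsilon=1-\rho^2$. If $\varepsilon>1/16$, then $C_\rho<4$ and the
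constant precoder suffices. Otherwise take $\beta(\hat h)=1/(\rho\hat h)$ when
$|\hat h|^2\ge\varepsilon$, and $0$ elsewhere. Truncation has probability at
most $\varepsilon$. Without truncation,
$|1-\xi|\le\sqrt\varepsilon\,|v|/(\rho|\hat h|)$. Since
$\E|v|^{1/2}\,\E|\hat h|^{-1/2}=\pi/\sqrt8<1.12$, we get
\[
\lambda\le\varepsilon+1.12\,(\varepsilon/\rho^2)^{1/4}\le1.27\,\varepsilon^{1/4}\le\varepsilon^{1/8}.
\]
Hence $\ln(1/\lambda)\ge C_\rho/16$. \hfill$\blacksquare$

\emph{Lemma~\ref{lem:call}.}
By \eqref{eq:residual},
$\mathbf e_{k,t-1}-\mathbf e_{k,t}-\xi_{k,t}\mathbf e_{k,t-1}$ is an integer
vector. Summing over $t$ shows that
\[
\mathbf n_k=\mathbf u_k-\mathbf e_{k,M}-\sum_t\xi_{k,t}\mathbf e_{k,t-1}\in\Z^d .
\]
Also $\mathbf o=\sum_{k,t}\xi_{k,t}\mathbf e_{k,t-1}+\boldsymbol\nu$, where
$\boldsymbol\nu=\sum_t\Re\{\mathbf z_t\}/\zeta_t$. This gives the identity,
and the noise variance is $\frac12\sum_t\zeta_t^{-2}\le\sigma_0^2$.

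Let $\Pi_t=\prod_{l\le t}|1-\xi_{k,l}|$, so that $\E\Pi_t^{1/2}=\lambda^t$.
Since $|[x]|\le\min\{|x|,\frac12\}$, we have
$\|\mathbf e_{k,t}\|_\infty\le\frac12\min\{1,\Pi_t\}$. Both $\min\{1,\Pi_t\}$
and its square are at most $\Pi_t^{1/2}$. Thus
$\E\|\mathbf e_{k,M}\|_\infty\le\lambda^M$, and
\[
\|\mathbf x_{k,t}\|^2\le\zeta_t^2b^2d/4,\qquad
\E\|\mathbf x_{k,t}\|^2\le\zeta_t^2b^2d\,\lambda^{t-1}/4 .
\]
Inserting \eqref{eq:gains} verifies both budgets. \hfill$\blacksquare$

\emph{Lemma~\ref{lem:agg}.}
We use two standard facts. A chi-square variable with $l$ degrees of freedom
exceeds $4l$ with probability at most $e^{-l/2}$. A ball of radius $x\sqrt l$
in $\R^l$ has volume at most $(\sqrt{2\pi e}\,x)^l$.

Let $\mathbf g=\sum_k\mathbf g_k$ and $\mathbf n=\sum_k\mathbf n_k$. In each
of the $(J+1)\chi$ calls, $\|\sum_k\mathbf e_{k,M}\|_\infty\le\sigma$ except
with probability $K\lambda^M/\sigma$. So, except with probability
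$2e^{-D/2}+(J+1)\chi K\lambda^M/\sigma$,
\begin{equation}\label{eq:good}
\|\mathbf o+\mathbf n-\mathbf g/\Delta\|\le3\sigma\sqrt D,\qquad
\|[\mathbf o'-\mathbf H\mathbf n]\|\le3\sigma\sqrt{JD}.
\end{equation}
Since $\vartheta\le1$, the first bound makes $\mathbf n$ a candidate. It also
gives the claimed accuracy when $\hat{\mathbf n}=\mathbf n$.

Placing a unit cube at each candidate shows that their number is at most
\[
\big(\sqrt{2\pi e}\,(6\sigma/\vartheta+\tfrac12)\big)^D\le(2.2/\vartheta)^D .
\]
Under \eqref{eq:good}, a candidate $\mathbf n'\ne\mathbf n$ can be chosen only
if $\|[\mathbf H(\mathbf n-\mathbf n')]\|\le6\sigma\sqrt{JD}$. Given the first
step, this reduced vector is uniform on a unit cube. The event therefore has
probability at most $(25\sigma)^{JD}=(\vartheta/4)^D$. A union bound over the
candidates gives $0.55^D\le e^{-D/2}$. \hfill$\blacksquare$

\section{Proofs of Theorem \ref{th:upper} and Corollary \ref{cor:rounds}}\label{app:upper}

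Write $F^*=F(\w^*)$ and
$\Psi=F(\bar\w)-F^*+\frac\mu2\|\mathbf p-\w^*\|^2$. Initially
$\Psi_0\le LR^2$.

First consider a step with the exact gradient $\mathbf g=\nabla F(\mathbf v)$.
Put $\mathbf c=(1-\theta)(\mathbf p-\w^*)+\theta(\mathbf v-\w^*)$. Smoothness
and $\theta^2/\mu=1/L$ give
\[
\Psi^+\le F(\mathbf v)-F^*+\tfrac\mu2\|\mathbf c\|^2-\theta\langle\mathbf g,\mathbf c\rangle .
\]
Since $\theta(\mathbf p-\mathbf v)=\mathbf v-\bar\w$, strong convexity yields
\begin{align*}
-\theta\langle\mathbf g,\mathbf c\rangle
&=(1-\theta)\langle\mathbf g,\bar\w-\mathbf v\rangle+\theta\langle\mathbf g,\w^*-\mathbf v\rangle\\
&\le(1-\theta)F(\bar\w)+\theta F^*-F(\mathbf v)-\tfrac{\theta\mu}2\|\mathbf v-\w^*\|^2 .
\end{align*}
Moreover,
$\|\mathbf c\|^2\le(1-\theta)\|\mathbf p-\w^*\|^2+\theta\|\mathbf v-\w^*\|^2$.
Hence $\Psi^+\le(1-\theta)\Psi$.

The function $\sqrt{F-F^*}$ is $\sqrt{L/2}$-Lipschitz, because
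$\|\nabla F\|^2\le2L(F-F^*)$. A gradient error of norm $x$ moves $\bar\w^+$ by
$x/L$ and $\mathbf p^+$ by $\theta x/\mu$. It thus changes $\sqrt{\Psi^+}$ by
at most $x/\sqrt L$, and
\begin{equation}\label{eq:inexact}
\sqrt{\Psi_{i+1}}\le\sqrt{(1-\theta)\Psi_i}+\|\hat{\mathbf g}-\nabla F(\mathbf v_i)\|/\sqrt L .
\end{equation}
Next, $\frac\mu2(\|\bar\w-\w^*\|^2+\|\mathbf p-\w^*\|^2)\le\Psi$ gives
$\|\mathbf v-\bar\w\|\le\theta\|\mathbf p-\bar\w\|\le2\sqrt{\Psi/L}$. Therefore
\[
\|\nabla F(\mathbf v)\|\le\|\nabla F(\bar\w)\|+L\|\mathbf v-\bar\w\|\le(\sqrt2+2)\sqrt{L\Psi}.
\]

If $\Psi_i\le LR^2q^{2i}$, the announced bound $G=4LRq^i$ is thus valid.
Lemma~\ref{lem:agg} and \eqref{eq:inexact} then give
$\Psi_{i+1}\le LR^2q^{2i+2}$, except with conditional probability $\varsigma$.
By induction, $\Psi_i\le LR^2q^{2i}$ with probability at least $1-i\varsigma$.
On this event $\|\bar\w_i-\w^*\|\le\sqrt{2\kappa}R$, so $\w_m=\bar\w_i$. On
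every event the gap is at most
$\frac L2(2+\sqrt{2\kappa})^2R^2\le6\kappa LR^2$. This proves the theorem.

For the corollary, take the constant precoder, $\sigma=1/200$ and
$J=\lceil\log_8(64\sqrt\kappa)\rceil$. Then $q\le1-1/(4\sqrt\kappa)$, and
$i=\lceil2\sqrt\kappa\ln(2/\epsilon)\rceil$ gives $q^{2i}\le\epsilon/2$.
Suitable $\chi=O(1+\ln(\kappa/\epsilon)/d)$ and $M=O(\ln(K\kappa/\epsilon))$
give $6\kappa i\varsigma\le\epsilon/2$. Under the average budget,
$\sigma_0\le\sigma$ holds after increasing $M$ by $O(1+1/\Gamma_{\min})$.
Under the maximum budget, it holds by the stated condition.
\hfill$\blacksquare$

\section{Lattice Points Reachable by One Device}\label{app:lattice}

The following lemma says that the integer points which a device can hit
accurately lie in a fixed subspace of small dimension. Here $(\hat h,h)$ is
distributed as in \eqref{eq:channel}, with $\rho<1$, and
$A=2/\sqrt{1-\rho^2}$.

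\begin{lemma}\label{lem:lattice}
Let $\ell\ge16$, and let $\Phi_1,\dots,\Phi_m:\C^n\to\R^r$ be real-linear.
There are a subspace $\mathcal L\subseteq\R^r$ with
$\dim\mathcal L\le2mn\ln(4A)/\ln\ell$ and continuous functions
$U_0,\dots,U_m:\R^r\to[0,1]$ such that:
\begin{itemize}
\item[(a)] $U_0(\mathbf 0)\le\ell^{-1/2}$;
\item[(b)] $U_m\ge2^{-1/4}$ at all points within $\ell^{-2}$ of
$\Z^r\setminus\mathcal L$;
\item[(c)] for every $\mathbf X\in\R^r$ and every measurable
$\mathbf x:\C\to\C^n$,
\[
\E\,U_t\big(\mathbf X+\Phi_t(h\,\mathbf x(\hat h))\big)\le U_{t-1}(\mathbf X)+5A\ell^{-1/4}.
\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}
\emph{Construction.} We define linear maps $P_t$ on $\R^r$ backwards, starting
from $P_m=\ell^2I$. Each $P_t\Z^r$ will be a lattice whose nonzero vectors
have length at least $\ell$. Given $P_t$, let $\mathcal R_t$ be the range of
$P_t\Phi_t$, of dimension at most $2n$. Let $S_t$ multiply $\mathcal R_t$ by
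$1/(4A)$ and fix its orthogonal complement.

Start with the lattice $S_tP_t\Z^r$. As long as it has a nonzero vector
shorter than $\ell$, project it orthogonally along a shortest nonzero vector.
Each projection gives a lattice of rank one less, so the process stops. Let
$P_{t-1}$ be $S_tP_t$ followed by these projections. Finally, set
\[
\mathcal L=\ker P_0,\qquad u(\mathbf x)=(1+\|\mathbf x\|^2)^{-1/4},\qquad
U_t(\mathbf X)=\max_{\mathbf n\in\Z^r\setminus\mathcal L}u\big(P_t(\mathbf X-\mathbf n)\big).
\]
If $\mathcal L=\R^r$, put $U_t=0$. Properties (a) and (b) are immediate.

\emph{Dimension.} Let $j=\dim\mathcal L$. Each projection enlarges the kernel
by one integer direction. So there are exactly $j$ projections, and
$\Lambda=\Z^r\cap\mathcal L$ has rank $j$. Its Gram determinant is a positive
integer, so $P_m\Lambda$ has covolume at least $\ell^{2j}$.

We follow the image of $\Lambda$ through the construction. Each $S_t$
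multiplies its covolume by at least $(4A)^{-2n}$. Each removed vector is a
primitive vector of the current image of $\Lambda$, so its projection divides
the covolume by a length smaller than $\ell$. The final image is the zero
lattice, of covolume $1$. Hence $1\ge\ell^{2j}(4A)^{-2mn}\ell^{-j}$, which is
the dimension bound.

\emph{A small-ball estimate.} Let $Y=|1+\Re\{\gamma(\hat h)h\}|$ for any
measurable $\gamma$. We claim that
\begin{equation}\label{eq:smallball}
\Pr\{Y\le x\}\le Ax\quad(x>0),\qquad\text{and hence}\qquad\E Y^{-1/2}\le2\sqrt A .
\end{equation}
Only $x\le1/2$ and $\gamma\ne0$ need attention. Given $\hat h$, the variable
$\Re\{\gamma h\}/|\gamma|$ is Gaussian with variance $(1-\rho^2)/2$ and a mean
of modulus at most $|\hat h|$. Its density $p$ satisfies
\[
\sup_g|g|\,p(g)\le\frac{|\hat h|}{\sqrt{\pi(1-\rho^2)}}+\frac14 .
\]
The event $Y\le x$ confines this variable to an interval on which
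$\int dg/|g|=\ln\frac{1+x}{1-x}\le2.2x$. Averaging with
$\E|\hat h|=\sqrt\pi/2$ gives the first claim. The second follows from
$\int_0^\infty\min\{1,Aw^{-2}\}\,dw=2\sqrt A$.

\emph{Property (c): the nearest point.} The set
$\mathcal Z=P_t(\Z^r\setminus\mathcal L)$ is $\ell$-separated, and we may
assume that it is nonempty. Let $\mathbf z_0$ be a point of $\mathcal Z$
nearest to $\mathbf c=P_t\mathbf X$. Write
$Bh=P_t\Phi_t(h\,\mathbf x(\hat h))$. Given $\hat h$, the map
$B:\C\to\mathcal R_t$ is real-linear.

Split $\mathbf c-\mathbf z_0=\mathbf c_\parallel+\mathbf c_\perp$ along
$\mathcal R_t$ and its complement. Projecting on the direction of
$\mathbf c_\parallel$ shows that
$\|\mathbf c_\parallel+Bh\|\ge\|\mathbf c_\parallel\|Y$ for some $Y$ as in
\eqref{eq:smallball}. For $a_1>0$ and $a_2\ge0$, the function
$w\mapsto(a_1+a_2w^{-4})^{-1/4}$ is nondecreasing and concave on $w>0$, since
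its derivative is $a_2(a_1w^4+a_2)^{-5/4}$. Jensen's inequality with
$w=Y^{-1/2}$ gives
\[
\E\,u(\mathbf c+Bh-\mathbf z_0)
\le\Big(1+\|\mathbf c_\perp\|^2+\frac{\|\mathbf c_\parallel\|^2}{16A^2}\Big)^{-1/4}
=u\big(S_t(\mathbf c-\mathbf z_0)\big)\le U_{t-1}(\mathbf X).
\]
The last step holds because projections do not increase norms.

\emph{Property (c): the other points.} Let $\mathcal B$ be the event that
$\mathbf c+Bh$ is within $\sqrt\ell$ of $\mathcal Z\setminus\{\mathbf z_0\}$.
These points add at most $\ell^{-1/4}+\Pr\{\mathcal B\}$ to the expectation.
They are at distance at least $\ell/2$ from $\mathbf c$, so $\mathcal B$
implies $\|Bh\|\ge\ell/4$. If $\|B\|<\ell^{3/4}$, this requires
$|h|\ge\ell^{1/4}/4$, which has probability at most $4\ell^{-1/4}$.

If $\|B\|\ge\ell^{3/4}$, condition on $\hat h$ and on the component of $h$
orthogonal to a top singular direction of $B$. Then $\mathbf c+Bh$ is Gaussian
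on a line, with density at most $A\ell^{-3/4}/(2\sqrt\pi)$. On this line,
$\mathcal B$ consists of intervals of length at most $2\sqrt\ell$, separated
by gaps of length at least $\ell/2$. By unimodality, every interval except at
most two has mass at most $4/\sqrt\ell$ times that of the adjacent gap on the
side of the mode. The conditional probability of $\mathcal B$ is therefore at
most $1.13A\ell^{-1/4}+4\ell^{-1/2}$.

The error terms sum to at most $(7+1.13A)\ell^{-1/4}\le5A\ell^{-1/4}$, since
$A\ge2$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

Put $T=mn$ and $E=21T\Gamma\ln K$. All $o(1)$ terms refer to $K\to\infty$ with
$\rho$ fixed. They are uniform over protocols and over
$T,\Gamma\le K^{1/250}$. Let $\epsilon_0$ be the right side of
\eqref{eq:lower}. Suppose, for a contradiction, that for all admissible losses
the gap is at most $\epsilon_0$ with probability at least $1/2$.

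\subsection*{Step 1: Reduction to a modular sum}
Take $\w_0=\mathbf 0$ and
\[
\Delta_0=3\sqrt{\epsilon_0/\mu},\qquad
Q=1+\Big\lfloor\frac{\min\{R,\delta\}}{K\Delta_0\sqrt d}\Big\rfloor .
\]
The value of $\epsilon_0$ gives
\begin{equation}\label{eq:Qlarge}
d\ln Q>4+102\,TC_\rho\ln(\Gamma\ln K)/\ln K .
\end{equation}
Let $\s_1,\dots,\s_K$ be independent and uniform on
$\mathcal G=\{0,\dots,Q-1\}^d$, viewed as a group modulo $Q$. Set
$F_k(\w)=\frac\mu2\|\w-K\Delta_0\s_k\|^2$. Assumptions 1--3 hold, and
$\w^*=\Delta_0\sum_k\s_k$. A gap of at most $\epsilon_0$ implies
$\|\w_m-\w^*\|<\Delta_0/2$. So the PS recovers $\sum_k\s_k\bmod Q$ with
probability at least $1/2$.

\subsection*{Step 2: Choice of a transcript}
Let $\Omega$ collect the common randomness and all channels and estimates, and
let $\mathbf y\in\C^T$ stack the received signals. For fixed
$(\Omega,\mathbf y)$, let $\V_k(\s)\in\C^T$ stack the vectors
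$h_{k,t}\mathbf x_{k,t}$ that device $k$ produces when its data are $\s$ and
its feedback is read from $\mathbf y$. By causality, the density of
$\mathbf y$ given $\Omega$ and the data is
\[
\phi\Big(\mathbf y-\sum_k\V_k(\s_k)\Big),\qquad\phi(\mathbf z)=\pi^{-T}e^{-\|\mathbf z\|^2}.
\]
Let $p(\mathbf y)$ be its average over the data. The ball
$\|\mathbf y\|\le K^2$ has volume $\pi^TK^{4T}/T!$. Hence, for any event
$\mathcal B$,
\begin{equation}\label{eq:freeze}
\Pr\{\mathcal B,\ \|\mathbf y\|\le K^2\}\le K^{4T}\sup_{\mathbf y}\Pr\nolimits_{\mathbf y}\{\mathcal B\}.
\end{equation}
Under $\Pr_{\mathbf y}$, the vector $\mathbf y$ is frozen, while $\Omega$ and
the data keep their independent prior laws.

A \emph{random quadruple} consists of a uniform device $k$, independent
uniform $\s^1,\s^2,\s^3\in\mathcal G$, and $\s^4=\s^1-\s^2+\s^3$ in
$\mathcal G$. Its signal is
$\boldsymbol\Sigma=\V_k(\s^1)-\V_k(\s^2)+\V_k(\s^3)-\V_k(\s^4)$. Let
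\[
\mathcal F=\{\f\in K^{-2}\Z^{2T}:\|\f\|\le K\},\qquad|\mathcal F|\le K^{8T}.
\]
A matrix $\Phi$ with $2T$ rows from $\mathcal F$ splits by rounds into maps
$\Phi_1,\dots,\Phi_m$. Let $\mathcal L_\Phi$ be their subspace from
Lemma~\ref{lem:lattice} with $\ell=K^{1/8}$. Since $\ln(4A)\le2.08\,C_\rho$,
\begin{equation}\label{eq:j0}
\dim\mathcal L_\Phi\le j_0:=34\,TC_\rho/\ln K .
\end{equation}
We claim that some $(\Omega,\mathbf y)$ has all of the following properties.
\begin{itemize}
\item[(P1)] $\E_{k,\s}\min\{\|\V_k(\s)\|^2,K^{1/4}\}\le E$, for uniform $k$
and $\s$.
\item[(P2)] For every such $\Phi$, the fraction of quadruples with
$\Phi\boldsymbol\Sigma$ within $K^{-1/4}$ of
$\Z^{2T}\setminus\mathcal L_\Phi$ is at most $9AmK^{-1/32}$.
\item[(P3)] $p(\mathbf y)\ge K^{-5T}$.
\item[(P4)] The posterior law of $\sum_k\s_k\bmod Q$ has an atom of mass at
least $1/4$.
\end{itemize}

Consider the event that all $|h_{k,t}|^2\le2\ln K$, the total transmitted
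energy is at most $10KT\Gamma$, and the total noise energy is at most $K$. It
has probability at least $0.9-o(1)$. On it,
$\frac1K\sum_k\|\V_k(\s_k)\|^2\le E-1$ and $\|\mathbf y\|\le K^2$. We show
that it coincides with a failure of (P1), (P2) or (P3) with probability
$o(1)$.

If a frozen $(\Omega,\mathbf y)$ violates (P1), Hoeffding's inequality over
the data shows that $\frac1K\sum_k\|\V_k(\s_k)\|^2\le E-1$ has probability at
most $e^{-2\sqrt K}$. By \eqref{eq:freeze}, this case contributes $o(1)$.

For (P2), freeze $\mathbf y$ and $\Phi$. Let $Z_{k,t}\in[0,1]$ be the average,
over the quadruples of device $k$, of $U_t$ evaluated at the contribution of
rounds $1,\dots,t$ to $\Phi\boldsymbol\Sigma$. Condition on the common
randomness and on the channels and estimates before round $t$. Then $Z_{k,t}$
depends only on $(\hat h_{k,t},v_{k,t})$, so these variables are independent
over $k$. By Lemma~\ref{lem:lattice}(c), their conditional means are at most
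$Z_{k,t-1}+5A\ell^{-1/4}$. By Hoeffding's inequality, their average over $k$
rises by at most $6A\ell^{-1/4}$ in round $t$, except with probability
$\exp(-2K^{15/16})$. If this holds in all rounds, parts (a) and (b) of the
lemma bound the fraction in (P2) by
\[
2^{1/4}\big(\ell^{-1/2}+6Am\ell^{-1/4}\big)\le9AmK^{-1/32}.
\]
A union bound over $t$ and $\Phi$, followed by \eqref{eq:freeze}, costs a
factor $mK^{16T^2+4T}$. The result is still $o(1)$.

A failure of (P3) with $\|\mathbf y\|\le K^2$ has probability at most
$K^{-5T}\pi^TK^{4T}/T!=o(1)$. Finally, the largest posterior atom has mean at
least $1/2$ by Step 1, so (P4) has probability at least $1/3$. As
$1/3>0.1$, the claim follows. We fix such an $(\Omega,\mathbf y)$ from now on.

\subsection*{Step 3: Many characters have an accurate frequency}
Let $\hat\pi(\ba)$, for $\ba\in\mathcal G$, be the posterior mean of
$\ex(-\langle\ba,\sum_k\s_k\rangle/Q)$. By Fourier inversion and (P4), the
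average of $|\hat\pi(\ba)|$ is at least $1/4$. Hence
$\mathcal S=\{\ba:|\hat\pi(\ba)|\ge1/8\}$ has at least $Q^d/8$ elements.

The Fourier representation of $\phi$ gives
\[
p(\mathbf y)\hat\pi(\ba)=\int_{\R^{2T}}e^{-\pi^2\|\f\|^2}\ex(-\langle\f,\mathbf y\rangle)
\prod_k\varphi_k(\ba,\f)\,d\f,
\]
where
$\varphi_k(\ba,\f)=\E_{\s}\ex(\langle\f,\V_k(\s)\rangle-\langle\ba,\s\rangle/Q)$.
The Gaussian weight has total mass at most $1$. Its mass on
$\|\f\|^2>2T\ln K$ is at most $K^{-9T}$. By (P3), every $\ba\in\mathcal S$
therefore has an $\f$ with $\|\f\|^2\le2T\ln K$ and
$\prod_k|\varphi_k(\ba,\f)|\ge K^{-6T}$. In particular,
$\sum_k(1-|\varphi_k|)\le6T\ln K$.

Write $\varphi_k=|\varphi_k|\ex(\theta_{k,\ba})$. The inequality
$1-\cos2\pi x\ge8[x]^2$ yields
\[
\E_{k,\s}\big[\langle\f,\V_k(\s)\rangle-\langle\ba,\s\rangle/Q-\theta_{k,\ba}\big]^2\le\frac{T\ln K}K ,
\]
where the brackets denote reduction modulo $1$. Round $\f$ to a nearest point
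$\f_{\ba}\in\mathcal F$, so that $\|\f_{\ba}\|\le2\sqrt{T\ln K}$. Call
$(k,\s)$ \emph{$\ba$-accurate} if $\|\V_k(\s)\|^2\le K^{1/4}$ and
\[
\big|\big[\langle\f_{\ba},\V_k(\s)\rangle-\langle\ba,\s\rangle/Q-\theta_{k,\ba}\big]\big|\le K^{-1/3}.
\]
For signals of this size, rounding changes the phase by less than
$K^{-1/3}/2$. By (P1) and Markov's inequality, for each $\ba\in\mathcal S$ the
fraction of pairs that are not $\ba$-accurate is at most
\begin{equation}\label{eq:inacc}
EK^{-1/4}+4TK^{-1/3}\ln K\le K^{-1/5}.
\end{equation}

\subsection*{Step 4: The phases lie near a small subspace}
Among the $\f_{\ba}$, choose a basis of their span of maximal volume. Let
$\Phi$ have these rows, padded with zero rows to $2T$ rows. By Cramer's rule,
$\f_{\ba}=\Phi^\top\mathbf c_{\ba}$ with $\|\mathbf c_{\ba}\|_\infty\le1$. Also
$\|\Phi\|\le3T\sqrt{\ln K}$. Put $\mathcal L=\mathcal L_\Phi$.

Suppose all four pairs of a quadruple are accurate for every character in the
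basis. The terms $\langle\ba,\s\rangle/Q$ and $\theta_{k,\ba}$ cancel modulo
$1$ in the alternating sum. So $\Phi\boldsymbol\Sigma$ is within
$4\sqrt{2T}K^{-1/3}\le K^{-1/4}$ of $\Z^{2T}$. By \eqref{eq:inacc} and (P2),
outside a fraction
\[
8TK^{-1/5}+9AmK^{-1/32}\le K^{-1/40}
\]
of the quadruples, all four signals have squared norm at most $K^{1/4}$ and
$\dist(\Phi\boldsymbol\Sigma,\mathcal L)\le K^{-1/4}$.

Let $\tilde\V_k(\s)$ equal $\V_k(\s)$ if its squared norm is at most
$K^{1/4}$, and zero otherwise. Let $\tilde{\boldsymbol\Sigma}$ be the
corresponding alternating sum. By (P1),
$\E\|\tilde{\boldsymbol\Sigma}\|^2\le16E$. Cauchy--Schwarz on the exceptional
quadruples gives
\[
\E\dist(\Phi\tilde{\boldsymbol\Sigma},\mathcal L)\le K^{-1/4}+12K^{-1/80}T\sqrt{E\ln K}.
\]
Put $\mathbf W_k(\s)=\tilde\V_k(\s)-\E_{\s'}\tilde\V_k(\s')$. Given $k$ and
$\s^1$, each of $\s^2,\s^3,\s^4$ is uniform. The conditional mean of
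$\tilde{\boldsymbol\Sigma}$ is therefore $\mathbf W_k(\s^1)$. Distance to a
subspace is convex, so
\begin{equation}\label{eq:near}
\sqrt{2T}\;\E_{k,\s}\dist(\Phi\mathbf W_k(\s),\mathcal L)
=O\big(K^{-1/80}T^2\sqrt\Gamma\ln K\big)=o(1).
\end{equation}

\subsection*{Step 5: Comparison of ranks}
Apply Markov's inequality with a factor $4$ to (P1), \eqref{eq:inacc} and
\eqref{eq:near}. This gives one device $k$ for which
\[
\E_{\s}\|\mathbf W_k(\s)\|^2\le4E,\qquad
\sqrt{2T}\,\E_{\s}\dist(\Phi\mathbf W_k(\s),\mathcal L)=o(1),
\]
and $(k,\s)$ is $\ba$-accurate for all but an $o(1)$ fraction of
$(\ba,\s)\in\mathcal S\times\mathcal G$. Another application gives a set
$\mathcal W\subseteq\mathcal G$ of at least $Q^d/2$ points on which
$\|\mathbf W_k(\s)\|\le4\sqrt E$ and, uniformly,
$\sqrt{2T}\dist(\Phi\mathbf W_k(\s),\mathcal L)=o(1)$.

Let $P_{\mathcal L}$ be the orthogonal projection on $\mathcal L$, and let
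$j=\dim\mathcal L$. For $(\ba,\s)\in\mathcal S\times\mathcal W$, define
\[
Y_{\ba,\s}=\langle\mathbf c_{\ba},P_{\mathcal L}\Phi\mathbf W_k(\s)\rangle
=\langle\f_{\ba},\mathbf W_k(\s)\rangle+o(1).
\]
This matrix has rank at most $j$. Its entries are bounded by
$B_1=1+8\sqrt{TE\ln K}=O(T\sqrt\Gamma\ln K)$.

Apply to each entry the Taylor polynomial of $\ex(\cdot)$ of degree
$n_1=\lceil2\pi e^2B_1\rceil$, and call the result $\mathbf Y'$. The
approximation error is at most $e^{-n_1}=o(1)$. Each row of $\mathbf Y'$ is a
polynomial of degree at most $n_1$ in the $j$ coordinates of
$P_{\mathcal L}\Phi\mathbf W_k(\s)$. Hence
$\operatorname{rank}\mathbf Y'\le\binom{n_1+j}{j}$.

At accurate entries, $\ex(Y_{\ba,\s})$ equals
$\omega_{\ba}\ex(\langle\ba,\s\rangle/Q)+o(1)$, where $|\omega_{\ba}|=1$ and
$\omega_{\ba}$ does not depend on $\s$. Let $\mathbf C$ be the
$\mathcal S\times\mathcal W$ matrix with entries
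$\omega_{\ba}\ex(\langle\ba,\s\rangle/Q)$. All entries of $\mathbf Y'$ are
bounded by $2$, so in Frobenius norm
\[
\|\mathbf C-\mathbf Y'\|_{\rm F}^2\le\tfrac12\|\mathbf C\|_{\rm F}^2,\qquad
\|\mathbf C\|_{\rm F}^2=|\mathcal S||\mathcal W|\ge Q^{2d}/16 .
\]
Up to row phases, $\mathbf C$ is a submatrix of the Fourier matrix of
$\mathcal G$. Its squared singular values are thus at most $Q^d$. The
Eckart--Young theorem gives
$\|\mathbf C-\mathbf Y'\|_{\rm F}^2\ge\|\mathbf C\|_{\rm F}^2-Q^d\operatorname{rank}\mathbf Y'$,
and so $\operatorname{rank}\mathbf Y'\ge Q^d/32$.

The function $x\mapsto x\ln(e(1+n_1/x))$ is increasing, and
$n_1/j_0=O(\sqrt\Gamma\ln^2K)$. For large $K$, we conclude that
\[
d\ln Q\le\ln32+\ln\binom{n_1+j}{j}\le4+j_0\ln\big(e(1+n_1/j_0)\big)\le4+3j_0\ln(\Gamma\ln K).
\]
By \eqref{eq:j0}, this contradicts \eqref{eq:Qlarge}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:opt}}\label{app:opt}

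\emph{Lower bound.} If $m^*d>K^{1/250}$, then
$m^*\ge K^{1/1500}\ln(1/\epsilon)$, which exceeds the claimed bound. Otherwise
Theorem~\ref{th:lower} applies, and $\epsilon LR^2$ must exceed the right side
of \eqref{eq:lower}. Using $\epsilon\le K^{-3}$ and $d\le K^{1/300}$, we get
for large $K$
\[
204\,m^*\,\frac{C_\rho\ln(\Gamma\ln K)}{\ln K}\ge\ln\frac1{\kappa K^2d\epsilon}-11\ge\frac14\ln\frac1\epsilon .
\]
The bound follows from $\ln(\Gamma\ln K)\le2\ln\ln K$.

\emph{Upper bound.} Here the constants in $O(\cdot)$ may depend on the fixed
parameters. Run $2k_0$ epochs, where
$k_0=\lceil4\ln(1/\epsilon)/\ln\ln K\rceil$. Every call meets the average
budget, so the whole protocol does.

By \eqref{eq:gains}, a full aggregation has
$\sigma_0=\Theta((\ln K)^{-1/2})$. Thus $\vartheta=O((\ln K)^{-1/2})$, and for
large $K$,
\[
\sigma_0\le\tfrac1{200},\qquad3\kappa\vartheta\le\psi/4,\qquad
\varsigma\le3e^{-d/2}+2K^{-3}/\sigma_0\le K^{-5/2}.
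\]

We first show that $\|\w-\w^*\|\le r$ as long as no full aggregation has
failed. This holds initially, and it makes the bounds $G$ in steps 1 and 3
valid. If $\w'$ is accepted, then
\[
\mu\|\w'-\w^*\|\le\|\nabla F(\w')\|\le\mu\psi r/2+3\vartheta Lr\le\mu\psi r,
\]
so the property is preserved. By Lemma~\ref{lem:agg}, the probability that any
full aggregation fails is at most $4k_0\varsigma\le K^{-3/2}$.

Next, condition on a history without such a failure, up to the end of step 1
of some epoch. Let $\tilde\w$ minimize $\tilde F$. Since
$\nabla\tilde F(\w)=\hat{\mathbf g}$, we have
$\|\w-\tilde\w\|\le\|\hat{\mathbf g}\|/\mu\le2\kappa r$.
Corollary~\ref{cor:rounds} and strong convexity then give
\[
\E\|\w'-\tilde\w\|^2\le8\kappa^3r^2/\ln K .
\]
The vector $\nabla\tilde F(\w^*)$ is $\hat{\mathbf g}$ plus the sample mean of
the vectors $\nabla F_k(\w^*)-\nabla F_k(\w)$. These have norm at most $Lr$
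and population mean $-\nabla F(\w)$. Therefore
\[
\E\|\tilde\w-\w^*\|^2\le\mu^{-2}\,\E\|\nabla\tilde F(\w^*)\|^2\le\kappa^2(\vartheta^2+1/N)r^2 .
\]
Together, $\E\|\w'-\w^*\|^2=O(r^2/\ln K)$.

Call the epoch \emph{bad} if no full aggregation has failed so far and
$\|\w'-\w^*\|>\psi r/(4\kappa)$. By Markov's inequality, its conditional
probability is at most $p_0=O((\ln K)^{-3/4})$. The probability of at least
$k_0$ bad epochs is thus at most
\[
2^{2k_0}p_0^{k_0}\le(\ln K)^{-k_0/2}\le\epsilon^2 .
\]

Suppose no full aggregation fails. In an epoch that is not bad,
$\|\w'-\w\|\le2r$, and the estimate in step 3 has norm at most
$\mu\psi r/4+3\vartheta Lr\le\mu\psi r/2$. So $\w'$ is accepted. Hence, with
probability at least $1-K^{-3/2}-\epsilon^2\ge1-1/K$, there are at least $k_0$
acceptances, and the gap is at most
$\frac L2R^2\psi^{2k_0}\le\epsilon LR^2$.

Finally, steps 1 and 3 take at most $4M$ rounds, where
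$M\le1+3200\ln K/C_\rho$ by Lemma~\ref{lem:precoder}. Step 2 takes
$O((\ln\ln K)^2)$ rounds by \eqref{eq:rounds}, which is at most $M$ for large
$K$. The total is at most $10k_0M$, which proves \eqref{eq:opt}.
\hfill$\blacksquare$

\end{document}
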